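\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\tp}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Pe}{\mathbb{P}_e}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\og}{\overline{\gamma}}
\newcommand{\ug}{\underline{\gamma}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}

\begin{document}
\begin{frontmatter}

\title{\bf Necessary and Sufficient Cutset Conditions for MAP Input Detection in Generic Networks with Self-Loops and Two Spare Inputs}
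\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare two sets of noisy sensors for testing hypotheses on the input of a stable linear network: the $m$ nodes of a cutset, and the nodes that it separates from the inputs. Anguluri, Katewa, Roy and Pasqualetti gave sufficient conditions, in terms of the gain from the first set to the second, for one set to outperform the other. Their result concerns restricted Gaussian hypotheses and, for covariance changes, a suboptimal detector. We show that the non-strict gain conditions are necessary and sufficient for the error exponents of the optimal maximum-a-posteriori (MAP) detector to be ordered under all white Gaussian hypotheses. This holds for almost all stable edge weights, provided that every node has a self-loop, $m$ disjoint paths cross the cutset, and at least $m+2$ inputs reach it. The number $m+2$ is optimal for every $m$. Under the same assumptions, and if the separated subnetwork is stable, a cutset that is at least as good for all white Gaussian covariance changes is at least as good for arbitrary input laws at every finite horizon. If instead the peak gain $\gamma$ exceeds one, the supremum of the ratio of the two exponents lies between $\gamma^3$ and $\gamma^4$.
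\end{abstract}

\begin{keyword}
Hypothesis testing \sep error exponents \sep network systems \sep node cutsets \sep sensor placement
\end{keyword}

\end{frontmatter}

\section{Introduction}

A monitor that protects a cyber-physical network rarely has access to the nodes at which a fault or an attack enters. It relies on noisy sensors located elsewhere, and the designer must decide whether to put them near the inputs or farther away. The answer is not obvious, because a network can amplify a signal as it propagates.

This question was posed in terms of node cutsets in \cite{ADRP}, and the closest work to ours is that of Anguluri, Katewa, Roy and Pasqualetti \cite{AKRP}. They compare sensors on a cutset with sensors on the partitioned set, which consists of the nodes that the cutset separates from the inputs. Their main result \cite[Theorem~4.4]{AKRP} favors the cutset if the singular values of the transfer matrix between the two sets are at most one, and favors the partitioned set if they exceed one. These conditions are sufficient, and they refer to an infinite horizon. For a change of mean, the network matrix is assumed nilpotent. For a change of covariance, one covariance is assumed zero, and the MAP detector is replaced by a linear discriminant (LD-MAP) detector, which reduces all measurements to one scalar. Remarks~2 and~3 of \cite{AKRP} point out the difficulty of general covariances, suggest the use of Chernoff bounds, and leave non-Gaussian inputs open. Later, Sarker and Roy \cite{SR} showed that gains and signal-to-noise ratios decay across cutsets in networks with stochastic or substochastic matrices.

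Our study also relates to the comparison of statistical experiments \cite{Blackwell}. Hansen and Torgersen \cite{HT} ordered linear Gaussian experiments by their Gram matrices. The necessity of their condition rests on the freedom to choose any mean vector, which for a network means any input waveform. That freedom is absent in the model of \cite{AKRP}. Its inputs are white, so their power cannot be placed at a chosen frequency, and the error exponent of a covariance test is an average over all frequencies \cite{KP,STP}. One would therefore expect that a gain condition can fail on a narrow band without affecting the comparison. We show that this can happen when there are few inputs, and that it generically cannot once the inputs outnumber the cutset nodes by two.

\smallskip\noindent
\textbf{Contributions:} All results concern stable networks that start from rest, with white Gaussian sensor noise, and the optimal MAP detector. First, we prove that the four gain conditions of \cite[Theorem~4.4]{AKRP}, in non-strict form, are necessary and sufficient for the error exponents to be ordered under all mean shifts or all covariance shifts (Theorem~\ref{thm:main}). The theorem requires a property of the cutset that we call selectivity, a full rank coupling to the partitioned set, and no unit-circle eigenvalue in the partitioned subnetwork. When a condition for covariance shifts fails, the extreme ratio of the exponents lies between the third and the fourth power of the offending gain.

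Second, we show that these requirements hold for almost all stable weights if every node has a self-loop, the $m$ cutset nodes are crossed by $m$ disjoint paths, and at least $m+2$ inputs reach the cutset. For every $m$, the equivalences for covariance shifts fail on open sets of networks with $m+1$ inputs (Theorem~\ref{thm:threshold}).

Third, we extend the sufficiency statements to arbitrary input laws, without selectivity (Proposition~\ref{prop:sufficient}). If the partitioned subnetwork is stable and has gain at most one, the cutset is at least as good at every horizon. If its smallest gain exceeds one, the partitioned set is at least as good once it has a fixed number of extra samples.

The sufficiency statements are obtained with classical tools. The new step is the converse, in which a strong white input masks the cutset at all frequencies and in all directions except one.

\smallskip\noindent
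\textbf{Mathematical notation:} We write $M^\tp$ and $M^*$ for the transpose and the conjugate transpose, $\succeq$ and $\succ$ for the semidefinite order and its strict form, and $\otimes$ for the Kronecker product. The vector of ones is $\mathbf 1$, and $\ii=\sqrt{-1}$. Norms are Euclidean or spectral. A square matrix is stable if its spectral radius is less than one. The normal rank of a rational matrix is its largest rank over $z\in\mathbb C$. ``Almost all'' refers to Lebesgue measure. Proofs are in the Appendix.

\section{Preliminaries and problem setup}

Consider a digraph on the nodes $\mathcal V=\{1,\ldots,n\}$. An edge from $j$ to $i$ carries a weight $g_{ij}\in\mathbb R$, and $g_{ij}=0$ if there is no such edge. Let $G=[g_{ij}]$. The columns of $\Pi\in\mathbb R^{n\times r}$ are the standard basis vectors of the input nodes $\cK\subseteq\mathcal V$, and the rows of $C_\cJ$ are those of a sensor set $\cJ\subseteq\mathcal V$. The state and the measurements obey
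\begin{equation}\label{eq:system}
x[k+1]=Gx[k]+\Pi w[k],\qquad y_\cJ[k]=C_\cJ x[k]+v[k].
\end{equation}
The following assumption is in force throughout.

\begin{assumption}
The matrix $G$ is stable and $x[0]=0$. The vectors $v[k]$ are i.i.d.\ $\mathcal N(0,\sigma_v^2I)$ with $\sigma_v>0$, and are independent of the input and the hypothesis.
\end{assumption}

Two hypotheses $H_1,H_2$, with priors $\pi_1,\pi_2>0$, each specify the law of the sequence $w[0],w[1],\ldots$. We speak of \textit{arbitrary hypotheses} when these laws are unrestricted. A \textit{Gaussian model} is a pair
\begin{equation}\label{eq:hyp}
H_i:\quad w[k]\overset{\text{i.i.d.}}{\sim}\mathcal N(\mu_i,\Sigma_i),\qquad \Sigma_i\succeq0,\quad i=1,2.
\end{equation}
It is a \textit{mean shift model} if $\Sigma_1=\Sigma_2\succ0$ and $\mu_1\ne\mu_2$. It is a \textit{covariance shift model} if $\mu_1=\mu_2$ and $\Sigma_1,\Sigma_2$ are distinct and positive definite. Each class is invariant under scaling of the input, so we set $\sigma_v=1$ without loss of generality.

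The MAP detector selects the hypothesis with the larger posterior probability given $y_\cJ[1],\ldots,y_\cJ[N]$. Its error probability $\Pe^N(\cJ)$ is the smallest among all detectors, including randomized ones. Since it typically tends to zero, we compare long horizons through the error exponent
\[
\Ex(\cJ)=\liminf_{N\to\infty}\,-\frac1N\ln\Pe^N(\cJ).
\]
The next example shows how white inputs can single out a frequency.

\begin{example}\label{ex:notch}
Let $y[k]=w_1[k-1]+w_2[k-2]+w_3[k-3]+v[k]$, and let $V=(1,-2\cos\omega,1)^\tp$. A white input with covariance $\lambda VV^\tp$ adds $4\lambda(\cos\theta-\cos\omega)^2$ to the spectrum of $y$ at frequency $\theta$. If it is present under both hypotheses and $\lambda$ is large, it hides a small change of covariance everywhere except near $\theta=\pm\omega$. \QEDB
\end{example}

\section{Detection performance of the MAP detector}

In this section we compute the error exponent and give criteria for comparing any two sensor sets. Let $T_\cJ(z)=C_\cJ(zI-G)^{-1}\Pi$. For real symmetric matrices $\Sigma\succeq0$ and $\Delta$, define
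\[
W_\cJ(z,\Sigma)=T_\cJ(z)^*\big[I+T_\cJ(z)\Sigma T_\cJ(z)^*\big]^{-1}T_\cJ(z),\qquad
\cI_\cJ(\Sigma,\Delta)=\frac1{2\pi}\int_{-\pi}^{\pi}\tr\big[(\Delta W_\cJ(e^{\ii\theta},\Sigma))^2\big]d\theta .
\]
Then $-\cI_\cJ(\Sigma,\Delta)$ is the second derivative, in the direction $\Delta$, of
\[
\Lambda_\cJ(\Sigma)=\frac1{2\pi}\int_{-\pi}^{\pi}\ln\det\big[I+T_\cJ(e^{\ii\theta})\Sigma T_\cJ(e^{\ii\theta})^*\big]d\theta .
\]
The following lemma is a form of the classical Chernoff exponent \cite{Chernoff,KP}. We prove it for completeness.

\begin{lemma}{\bf\textit{(Error exponent)}}\label{lem:exponent}
For a Gaussian model, let $\mu_\Delta=\mu_2-\mu_1$, $\Sigma(s)=(1-s)\Sigma_1+s\Sigma_2$ and $\varphi(s,t)=\min\{s,t\}(1-\max\{s,t\})$. The lower limit defining $\Ex(\cJ)$ is a limit, and it equals $\max_{0\le s\le1}c_\cJ(s)$, where
\begin{equation}\label{eq:chernoff}
c_\cJ(s)=\frac{s(1-s)}2\,\mu_\Delta^\tp W_\cJ(1,\Sigma(s))\mu_\Delta+\frac12\int_0^1\varphi(s,t)\,\cI_\cJ(\Sigma(t),\Sigma_2-\Sigma_1)\,dt .
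\end{equation}
In particular, fix $\Sigma\succeq0$ and $\Delta\neq0$. As $\varepsilon\downarrow0$, the covariance shift model with $\Sigma_1=\Sigma+\sqrt\varepsilon I$ and $\Sigma_2=\Sigma_1+\varepsilon\Delta$ satisfies
\begin{equation}\label{eq:local}
\Ex(\cJ)=\frac{\varepsilon^2}{16}\,\cI_\cJ(\Sigma,\Delta)+o(\varepsilon^2).
\end{equation}
\end{lemma}

Thus, in a Gaussian model, $\Ex(\cJ_1)>\Ex(\cJ_2)$ means that $\Pe^N(\cJ_1)/\Pe^N(\cJ_2)$ tends to zero exponentially.

\begin{proposition}{\bf\textit{(Comparison of sensor sets: Gaussian inputs)}}\label{prop:criterion}
The inequality $\Ex(\cJ_1)\ge\Ex(\cJ_2)$ holds
\begin{enumerate}
\item[1)] for every mean shift model if and only if $T_{\cJ_1}(1)^\tp T_{\cJ_1}(1)\succeq T_{\cJ_2}(1)^\tp T_{\cJ_2}(1)$;
\item[2)] for every covariance shift model if and only if $\cI_{\cJ_1}(\Sigma,\Delta)\ge\cI_{\cJ_2}(\Sigma,\Delta)$ for all $\Sigma\succeq0$ and $\Delta$;
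\item[3)] for every Gaussian model if and only if both conditions hold.
\end{enumerate}
\end{proposition}

The condition in part 2) says that $\Lambda_{\cJ_1}-\Lambda_{\cJ_2}$ is concave. It parallels van Dijk's concavity criterion for less noisy channels \cite{vanDijk}. For arbitrary hypotheses we use the sufficiency half of the theorem of Hansen and Torgersen \cite{HT}.

\begin{lemma}{\bf\textit{(Comparison of measurements: arbitrary inputs)}}\label{lem:garbling}
Let $Y_i=F_iu+v_i$ for $i=1,2$, where $v_i$ is a standard Gaussian vector independent of $u$ and the hypothesis. If $F_2^\tp F_2\preceq F_1^\tp F_1$, then for any two hypotheses on the law of $u$, the MAP error probability based on $Y_1$ is at most that based on $Y_2$.
\end{lemma}

\section{Network analysis of the MAP detector}

We now specialize to the two sensor sets of \cite{AKRP}. The minimum distance from the inputs that is imposed there plays no role in our arguments, and we omit it.

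\begin{definition}{\bf\textit{(Node cutset)}}
Let $\mathcal V=\cS\sqcup\cC\sqcup\cP$ be a partition into nonempty sets such that $\cK\subseteq\cS$ and no edge leads from $\cS$ to $\cP$. Then $\cC$ is a node cutset and $\cP$ is its partitioned set.
\end{definition}

Let $m$ be the number of nodes in $\cC$. The states $x_c$ and $x_p$ of $\cC$ and $\cP$ satisfy
\begin{equation}\label{eq:sub}
x_p[k+1]=G_{pp}x_p[k]+G_{pc}x_c[k],
\end{equation}
where $G_{pp}$ and $G_{pc}$ are blocks of $G$. Suppose, as in \cite{AKRP}, that $G_{pp}$ has no eigenvalue on the unit circle. On that circle we then have $T_\cP=T_sT_\cC$, where $T_s(z)=(zI-G_{pp})^{-1}G_{pc}$. Let $\overline\rho(z)^2$ and $\underline\rho(z)^2$ be the largest and smallest eigenvalues of the $m\times m$ matrix $A(z)=T_s(z)^*T_s(z)$. The extreme gains are
\[
\og=\max_{|z|=1}\overline\rho(z),\qquad \ug=\min_{|z|=1}\underline\rho(z).
\]

\subsection{Arbitrary cutsets}

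\begin{proposition}{\bf\textit{(Node cutset vs partitioned set: sufficient conditions)}}\label{prop:sufficient}
Let $G_{pp}$ have no eigenvalue on the unit circle, and let $\kappa=\max_{|z|=1}\|(zI-G_{pp})^{-1}G_{pp}\|$.
\begin{enumerate}
\item[1)] For every Gaussian model, $\min\{1,\ug^4\}\,\Ex(\cC)\le\Ex(\cP)\le\max\{1,\og^4\}\,\Ex(\cC)$.
\item[2)] If $G_{pp}$ is stable and $\og\le1$, then $\Pe^N(\cC)\le\Pe^N(\cP)$ for all $N$ and arbitrary hypotheses.
\item[3)] If $\ug>1$ and $\ell\ge\kappa/(\ug-1)$ is a positive integer, then $\Pe^{N+\ell}(\cP)\le\Pe^N(\cC)$ for all $N$ and arbitrary hypotheses.
\item[4)] If $\ug\ge1$, then $\Ex(\cC)\le\Ex(\cP)$ for arbitrary hypotheses.
\end{enumerate}
\end{proposition}

Parts 2)--4) need no Gaussianity, stationarity or moment condition on the input. The extra samples in part 3) account for the time that a signal needs to enter $\cP$. If $G$ is non-negative or symmetric, the stability of $G_{pp}$ follows from that of $G$.

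\subsection{Selective cutsets}

The converse rests on a multivariable version of Example~\ref{ex:notch}.

\begin{definition}{\bf\textit{(Selective cutset)}}\label{def:selective}
Let $\omega\in(0,\pi)$ and let $\xi\in\mathbb C^m$ be a unit vector. A real matrix $V$, with $r$ rows and at most $r$ columns, resolves the pair $(\omega,\xi)$ if
\begin{itemize}
\item[(i)] $T_\cC(z)V$ has rank $m$ at every point of the unit circle other than $e^{\pm\ii\omega}$, and
\item[(ii)] $T_\cC(e^{\ii\omega})V$ has rank $m-1$, $\xi^*T_\cC(e^{\ii\omega})V=0$, and $\xi^*T_\cC(e^{\ii\omega})\ne0$.
\end{itemize}
The cutset is selective if the pairs that can be resolved are dense among all pairs.
\end{definition}

We can now state the main result. Its first four parts are labeled as in \cite[Theorem~4.4]{AKRP}.

\begin{theorem}{\bf\textit{(Node cutset vs partitioned set: necessary and sufficient conditions)}}\label{thm:main}
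Let $\cC$ be selective, let $G_{pc}$ have rank $m$, and let $G_{pp}$ have no eigenvalue on the unit circle.
\begin{enumerate}
\item[1a)] $\Ex(\cC)\ge\Ex(\cP)$ for every mean shift model if and only if $\overline\rho(1)\le1$.
\item[1b)] $\Ex(\cC)\le\Ex(\cP)$ for every mean shift model if and only if $\underline\rho(1)\ge1$.
\item[2a)] $\Ex(\cC)\ge\Ex(\cP)$ for every covariance shift model if and only if $\og\le1$. If $G_{pp}$ is stable, this is also equivalent to $\Pe^N(\cC)\le\Pe^N(\cP)$ for all $N$ and arbitrary hypotheses.
\item[2b)] $\Ex(\cC)\le\Ex(\cP)$ for every covariance shift model if and only if $\ug\ge1$. This is also equivalent to $\Ex(\cC)\le\Ex(\cP)$ for arbitrary hypotheses.
\item[3)] Over the covariance shift models with $\Ex(\cC)>0$,
\[
\og^3\le\sup\frac{\Ex(\cP)}{\Ex(\cC)}\le\og^4\quad\text{if }\og>1,\qquad\quad
\ug^4\le\inf\frac{\Ex(\cP)}{\Ex(\cC)}\le\ug^3\quad\text{if }\ug<1 .
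\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} settles the case $\ug<1<\og$, to which the covariance conditions of \cite[Theorem~4.4]{AKRP} do not apply. In that case each sensor set is exponentially better than the other for some covariance shift. The bounds in part 3) do not depend on the width of the band on which a gain condition fails. The reason is the following lemma, in which the average over frequencies reduces to one frequency and one direction.

\begin{lemma}{\bf\textit{(Localization by a white input)}}\label{lem:notch}
Let $G_{pc}$ have rank $m$, let $G_{pp}$ have no eigenvalue on the unit circle, and let $V$ resolve $(\omega,\xi)$. Let $2p$ be the order of the zero of $\det[T_\cC(e^{\ii\theta})VV^\tp T_\cC(e^{\ii\theta})^*]$ at $\theta=\omega$. Then $\cI_\cC(\lambda VV^\tp,I)>0$ for large $\lambda$, and
\[
\lim_{\lambda\to\infty}\frac{\cI_\cP(\lambda VV^\tp,I)}{\cI_\cC(\lambda VV^\tp,I)}=\big(\xi^*A(e^{\ii\omega})^{-1}\xi\big)^{-2+\frac1{2p}} .
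\]
\end{lemma}

It remains to decide which cutsets are selective. The equation $\xi^*T_\cC(e^{\ii\omega})V=0$ puts two real constraints on each column of $V$, while $V$ must have rank at least $m$. This suggests that $m+2$ inputs are needed. The next theorem shows that this count is the exact threshold.

\begin{theorem}{\bf\textit{(Two spare inputs)}}\label{thm:threshold}
Call a graph with a node cutset admissible if every node has a self-loop and there are $m$ vertex-disjoint paths from $\cK$ to $\cP$.
\begin{enumerate}
\item[1)] If the graph is admissible and at least $m+2$ input nodes have a path to $\cC$, then the assumptions of Theorem~\ref{thm:main} hold for almost all weights for which $G$ is stable.
\item[2)] Let $m\ge1$ and $r\in\{m,m+1\}$. There is an admissible graph with $r$ input nodes, each with a path to $\cC$, and a nonempty open set of weights on which $\og>1$ and yet $\Ex(\cC)\ge\Ex(\cP)$ for every Gaussian model. There is another such graph and open set on which $\ug<1$ and yet $\Ex(\cC)\le\Ex(\cP)$ for every Gaussian model. On both sets, $G$ and $G_{pp}$ are stable and $G_{pc}$ has rank $m$.
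\end{enumerate}
\end{theorem}

\begin{remark}{\bf\textit{(Admissible graphs)}}
By Menger's theorem, the path condition says that no set of fewer than $m$ nodes meets every path from $\cK$ to $\cP$. Hence part 1) covers minimum cutsets, which are natural candidates when sensors are scarce. Its assumptions can be checked on the graph by a maximum flow computation and a reachability search. \QEDB
\end{remark}

\subsection{Line networks}

Consider a directed line whose last node is $\cP$ and whose second to last node is $\cC$. The last node obeys $x_p[k+1]=ax_p[k]+bx_c[k]$, with $0<|a|<1$ and $b>0$. All other edges of the line have weight one, and all other self-loops have weight zero. Then $T_s(z)=b/(z-a)$, $\og=b/(1-|a|)$ and $\ug=b/(1+|a|)$.

\begin{proposition}{\bf\textit{(Number and spacing of the inputs)}}\label{prop:line}
For the line network above:
\begin{enumerate}
\item[1)] With one input, $\Ex(\cC)\le\Ex(\cP)$ for every covariance shift model if and only if $b\ge\sqrt{1+a^2}$.
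\item[2)] With $r\ge3$ consecutive input nodes, $\cC$ is selective, and the same ordering holds if and only if $b\ge1+|a|$. If $p\ge1$ is an integer and $r\ge2p+1$, then $|T_s(e^{\ii\omega})|^{4-1/p}$ is a limit of ratios $\Ex(\cP)/\Ex(\cC)$ of covariance shift models, for each $\omega\in[0,\pi]$.
\item[3)] With any number of inputs placed at every second node, $a=-1/2$ and $b^2=1.01/4$, we have $\og>1$ and yet $\Ex(\cC)\ge\Ex(\cP)$ for every Gaussian model.
\end{enumerate}
\end{proposition}

Part 2) shows that the fourth powers in Theorem~\ref{thm:main} cannot be replaced by a smaller power valid for all networks. Part 3) shows that ``almost all'' cannot be replaced by ``all'' in Theorem~\ref{thm:threshold}, however many inputs there are.

\section{Numerical example}

Take the line network with $a=0.5$ and $b=1.2$, so that $\og=2.4$ and $\ug=0.8$. All values below follow from Proposition~\ref{prop:line}.

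With one input, $b^2=1.44$ exceeds $1+a^2=1.25$. The last node is therefore at least as good as the cutset for every covariance shift, although it attenuates high frequencies. With three consecutive inputs this is no longer true. A mask that leaves open a frequency near $\pi$ brings $\Ex(\cP)/\Ex(\cC)$ arbitrarily close to $0.8^3=0.512$. A mask that leaves open a frequency near $0$ brings it arbitrarily close to $2.4^3=13.824$.

The choice of detector also matters. For one input, the LD-MAP criterion of \cite[Section~4.3]{AKRP} favors the last node whenever $a+b>1$, for instance when $a=0.5$ and $b=1$. For these values, the MAP detector on the cutset is exponentially better for some covariance shifts.

\section{Conclusion}

For admissible graphs in which at least $m+2$ inputs reach the cutset, and for almost all stable weights, the gain between a cutset and its partitioned set decides exactly whether one of them has the larger MAP error exponent under all white Gaussian hypotheses. With $m+1$ inputs it need not. Two questions are not answered here. One is the exact extreme ratio of exponents for a given network. The other is whether Proposition~\ref{prop:criterion} reduces to a gain condition when $G_{pc}$ has rank less than $m$.

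\section*{APPENDIX}

\noindent{\it Proof of Lemma~\ref{lem:exponent}}:
We drop the subscript $\cJ$. Let $F$ be the $N\times N$ block matrix with blocks $CG^{i-j}\Pi$ for $i\ge j$, and zero otherwise. Under $H_i$ the stacked measurements have a Gaussian density $f_i$ with mean $F(\mathbf 1\otimes\mu_i)$ and covariance $S(\Sigma_i)$, where $S(\Sigma)=I+F(I\otimes\Sigma)F^\tp$. Put $\overline\mu=F(\mathbf 1\otimes\mu_\Delta)$ and $c_N(s)=-\ln\int f_1^sf_2^{1-s}$. A Gaussian integration gives
\[
c_N(s)=\frac{s(1-s)}2\,\overline\mu^\tp S(\Sigma(s))^{-1}\overline\mu+\frac12\ln\frac{\det S(\Sigma(s))}{\det S(\Sigma_1)^{1-s}\det S(\Sigma_2)^{s}} .
\]

{\bf step 1)} We show that $c_N(s)/N\to c(s)$ by circulant approximation \cite{Gray}. Let $\widetilde F$ be the block circulant matrix whose $(i,j)$ block is the sum of $CG^l\Pi$ over $l\ge0$ with $l\equiv i-j\pmod N$. Define $\widetilde S$ from $\widetilde F$ as $S$ is defined from $F$. By stability, the $(i,j)$ block of $\widetilde F-F$ is $O(\varrho^{N+i-j})$ for some $\varrho<1$. Hence the absolute values of all entries of $\widetilde F-F$ sum to $O(1)$. The same holds for $\widetilde S-S$, because $F$ and $\widetilde F$ have bounded absolute row and column sums.

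Since $S,\widetilde S\succeq I$, their log-determinants differ by $O(1)$. The discrete Fourier transform reduces $\widetilde S(\Sigma)$ to the blocks $I+T(z)\Sigma T(z)^*$ with $z^N=1$. Thus $N^{-1}\ln\det S(\Sigma)\to\Lambda(\Sigma)$.

Next let $u=[I+T(1)\Sigma T(1)^\tp]^{-1}T(1)\mu_\Delta$. Then
\[
\widetilde S(\Sigma)(\mathbf 1\otimes u)=\mathbf 1\otimes T(1)\mu_\Delta=\widetilde F(\mathbf 1\otimes\mu_\Delta).
\]
So $\overline\mu$ is within $O(1)$ of both $S(\Sigma)(\mathbf 1\otimes u)$ and $\mathbf 1\otimes T(1)\mu_\Delta$. It follows that
\[
\overline\mu^\tp S(\Sigma)^{-1}\overline\mu=N\mu_\Delta^\tp W(1,\Sigma)\mu_\Delta+O(\sqrt N).
\]
Finally, every smooth $h$ satisfies $h(s)-(1-s)h(0)-sh(1)=-\int_0^1\varphi(s,t)h''(t)\,dt$. Taking $h(t)=\Lambda(\Sigma(t))$ shows that the limit of $c_N(s)/N$ is \eqref{eq:chernoff}.

{\bf step 2)} We have $\Pe^N=\int\min\{\pi_1f_1,\pi_2f_2\}\le e^{-c_N(s)}$ for $s\in[0,1]$. For the matching lower bound, note that each $c_N$ is concave by H\"older's inequality. So $c$ is concave. It is also smooth and vanishes at $0$ and $1$, so it has a maximizer $s_0\in(0,1)$ with $c'(s_0)=0$.

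Let $Q$ be the probability measure with density $e^{c_N(s_0)}f_1^{s_0}f_2^{1-s_0}$, and let $L=\ln(f_1/f_2)$. For small $|t|$,
\[
\int e^{tL}dQ=e^{c_N(s_0)-c_N(s_0+t)} .
\]
Since $c(s_0)-c(s_0+t)=o(t)$, Markov's inequality gives $Q(|L|\le\delta N)\to1$ for every $\delta>0$. As $\min\{f_1,f_2\}\ge e^{-|L|}f_1^{s_0}f_2^{1-s_0}$, we obtain
\[
\Pe^N\ge\min\{\pi_1,\pi_2\}\,e^{-\delta N-c_N(s_0)}\,Q(|L|\le\delta N).
\]
Hence $-N^{-1}\ln\Pe^N\to c(s_0)$. Formula \eqref{eq:local} follows because $\cI$ is continuous in $\Sigma$ and quadratic in $\Delta$, and $\int_0^1\varphi(s,t)\,dt=s(1-s)/2$. \QEDB

\medskip\noindent{\it Proof of Proposition~\ref{prop:criterion}}:
For $M,Y\succeq0$ put $R(M,Y)=M(I+YM)^{-1}$. For any matrix $B$ of matching size,
\begin{equation}\label{eq:R}
B^*(I+BYB^*)^{-1}B=R(B^*B,Y).
\end{equation}
If $M\succ0$, then $R(M,Y)=(M^{-1}+Y)^{-1}$. By continuity, $R$ is therefore nondecreasing in $M$ on the whole semidefinite cone.

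By \eqref{eq:R}, $W_\cJ(1,\Sigma)=R(T_\cJ(1)^\tp T_\cJ(1),\Sigma)$. So the condition in 1) orders the first terms of \eqref{eq:chernoff}, and the condition in 2) orders the second terms. This proves sufficiency in all three parts. For a mean shift model with common covariance $\Sigma$,
\[
\Ex(\cJ)=\tfrac18\mu_\Delta^\tp W_\cJ(1,\Sigma)\mu_\Delta\longrightarrow\tfrac18\|T_\cJ(1)\mu_\Delta\|^2\quad\text{as }\Sigma\to0 .
\]
This proves necessity in 1). Necessity in 2) follows from \eqref{eq:local}, and necessity in 3) from 1) and 2). \QEDB

\medskip\noindent{\it Proof of Lemma~\ref{lem:garbling}}:
The rule $\Theta F_1u=F_2u$ defines a contraction on the range of $F_1$. Extend it by zero on the orthogonal complement. Add to $\Theta Y_1$ an independent $\mathcal N(0,I-\Theta\Theta^\tp)$ vector. The result has the law of $Y_2$ under each hypothesis. So any detector based on $Y_2$ can be simulated from $Y_1$. \QEDB

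\medskip\noindent{\it Proof of Proposition~\ref{prop:sufficient}}:
From now on we write $T=T_\cC$, $Y=T\Sigma T^*$ and $D=T\Delta T^*$, evaluated at $z=e^{\ii\theta}$. By \eqref{eq:R}, $W_\cC=T^*R(I,Y)T$ and $W_\cP=T^*R(A,Y)T$. Hence
\begin{equation}\label{eq:fisher}
\cI_\cC=\frac1{2\pi}\int_{-\pi}^\pi\tr\big[(DR(I,Y))^2\big]d\theta,\qquad
\cI_\cP=\frac1{2\pi}\int_{-\pi}^\pi\tr\big[(DR(A,Y))^2\big]d\theta .
\end{equation}
If $0\preceq R_1\preceq R_2$, then $\tr(DR_1DR_1)\le\tr(DR_1DR_2)\le\tr(DR_2DR_2)$. In particular, the second integrand is nondecreasing in $A$.

{\bf part 1)} Let $\alpha=\min\{1,\ug^2\}$ and $\beta=\max\{1,\og^2\}$. Then
\[
\alpha R(I,Y)\preceq R(\alpha I,Y)\preceq R(A,Y)\preceq R(\beta I,Y)\preceq\beta R(I,Y).
\]
Thus $\alpha W_\cC\preceq W_\cP\preceq\beta W_\cC$ and $\alpha^2\cI_\cC\le\cI_\cP\le\beta^2\cI_\cC$. By \eqref{eq:chernoff}, $\alpha^2c_\cC\le c_\cP\le\beta^2c_\cC$.

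{\bf part 2)} The system \eqref{eq:sub} is causal and stable, with $\ell_2$ gain $\og\le1$, and $x[0]=0$. So $\sum_{k=1}^N\|x_p[k]\|^2\le\sum_{k=1}^N\|x_c[k]\|^2$ for every input sequence. Apply Lemma~\ref{lem:garbling}.

{\bf part 3)} Fix any integer $\ell\ge1$ and any input sequence, and set $x[k]=0$ for $k<0$. Let $\chi[k]$ equal $1$ for $k\le N+1$, equal $0$ for $k\ge N+\ell+1$, and be affine in between. Define the finitely supported sequences
\[
\widetilde x_p[k]=\chi[k]x_p[k],\qquad\widetilde x_c[k]=\chi[k+1]x_c[k],\qquad e[k]=(\chi[k+1]-\chi[k])x_p[k].
\]
They satisfy $\widetilde x_p[k+1]=G_{pp}\widetilde x_p[k]+G_{pc}\widetilde x_c[k]+G_{pp}e[k]$ for all integers $k$. Fourier transformation and Parseval's identity give $\ug\|\widetilde x_c\|\le\|\widetilde x_p\|+\kappa\|e\|$ in $\ell_2$. Therefore
\begin{equation}\label{eq:lag}
\ug^2\sum_{k=1}^N\|x_c[k]\|^2\le\Big(1+\frac\kappa\ell\Big)^2\,\sum_{k=1}^{N+\ell}\|x_p[k]\|^2 .
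\end{equation}
If $\ell\ge\kappa/(\ug-1)$, Lemma~\ref{lem:garbling} applies.

{\bf part 4)} Let $\nu=1+\kappa/\ell$, and let $P_\nu$ be the MAP error probability of $\cC$ at horizon $N$ when the noise variance is $\nu^2$. By \eqref{eq:lag} and Lemma~\ref{lem:garbling}, $\Pe^{N+\ell}(\cP)\le P_\nu$.

To bound $P_\nu$, use the detector that is optimal for unit variance. Apply H\"older's inequality, with exponent $q>1$, to the likelihood ratio of the $mN$ noise samples. When $1-q+q\nu^{-2}>0$, this gives
\[
P_\nu\le\Pe^N(\cC)^{1-1/q}\,M^{mN/q},\qquad M=\nu^{-q}(1-q+q\nu^{-2})^{-1/2}.
\]
Hence $\Ex(\cP)\ge(1-1/q)\Ex(\cC)-(m/q)\ln M$. Let $\ell\to\infty$, so that $M\to1$, and then let $q\to\infty$. \QEDB

\medskip\noindent{\it Proof of Lemma~\ref{lem:notch}}:
Since $G_{pc}$ has rank $m$, we have $A\succ0$ on the unit circle. Let $Z(\theta)=TVV^\tp T^*$ and $D=TT^*$. By \eqref{eq:fisher}, the numerator and the denominator are the values of
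\[
\Phi_K(\lambda)=\frac1\pi\int_0^\pi\tr\big[(D(K+\lambda Z)^{-1})^2\big]d\theta
\]
for $K=A^{-1}$ and $K=I$, respectively. Here we used that the integrands are even, because the system is real.

By Definition~\ref{def:selective}, $Z(\theta)\succ0$ on $[0,\pi]\setminus\{\omega\}$, and the kernel of $Z(\omega)$ is spanned by $\xi$. Choose a small closed interval $U$ around $\omega$. On $U$ the smallest eigenvalue $\zeta(\theta)$ of $Z(\theta)$ is simple, hence real analytic, and the other eigenvalues are bounded away from zero. Therefore
\[
\zeta(\theta)=\zeta_0(\theta-\omega)^{2p}(1+o(1)),\qquad\zeta_0>0,\quad p\ge1.
\]
Let $\xi(\theta)$ be a continuous unit eigenvector for $\zeta(\theta)$ with $\xi(\omega)=\xi$. Put $\alpha(\theta)=\xi(\theta)^*K\xi(\theta)$ and $\delta(\theta)=\xi(\theta)^*D\xi(\theta)$. Then $\alpha$ is bounded away from zero, and $\delta(\omega)=\|\xi^*T(e^{\ii\omega})\|^2>0$.

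Write $K+\lambda Z$ in block form with respect to $\xi(\theta)$ and its orthogonal complement. The off-diagonal blocks come from $K$ alone and are bounded. The block on the complement has an inverse of size $O(1/\lambda)$. The block inversion formula then gives, uniformly on $U$,
\[
(K+\lambda Z)^{-1}=\frac{\xi(\theta)\xi(\theta)^*}{\alpha(\theta)+\lambda\zeta(\theta)}+O(1/\lambda).
\]
On $[0,\pi]\setminus U$ the inverse is $O(1/\lambda)$. Hence
\[
\Phi_K(\lambda)=\frac1\pi\int_U\frac{\delta(\theta)^2}{(\alpha(\theta)+\lambda\zeta(\theta))^2}\,d\theta+O(1/\lambda).
\]
Substitute $\theta=\omega+\lambda^{-1/(2p)}t$. The integrand is bounded by a constant times $(1+t^{2p})^{-2}$, so dominated convergence yields
\[
\lambda^{\frac1{2p}}\Phi_K(\lambda)\longrightarrow\frac{\delta(\omega)^2}\pi\int_{\mathbb R}\frac{dt}{(\alpha(\omega)+\zeta_0t^{2p})^2}
=\alpha(\omega)^{-2+\frac1{2p}}\cdot\frac{\delta(\omega)^2}\pi\int_{\mathbb R}\frac{dt}{(1+\zeta_0t^{2p})^2}.
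\]
The last factor is positive and does not depend on $K$. Moreover, $\alpha(\omega)=1$ for $K=I$. Taking the quotient proves the lemma. \QEDB

\medskip\noindent{\it Proof of Theorem~\ref{thm:main}}:
{\bf parts 1a) and 1b)} Condition (i) of Definition~\ref{def:selective} at $z=1$ shows that $T(1)$ has rank $m$. Also $T_\cP(1)^\tp T_\cP(1)=T(1)^\tp A(1)T(1)$. By Proposition~\ref{prop:criterion}, the two orderings are thus equivalent to $A(1)\preceq I$ and $A(1)\succeq I$, respectively.

{\bf part 3)} The fourth power bounds are part 1) of Proposition~\ref{prop:sufficient}. For the cubic bounds, let $V$ resolve $(\omega,\xi)$ and put $\alpha=\xi^*A(e^{\ii\omega})^{-1}\xi$. Consider the covariance shift model
\[
\Sigma_1=\lambda VV^\tp+\sqrt\varepsilon I,\qquad\Sigma_2=\Sigma_1+\varepsilon I .
\]
Let $\varepsilon\downarrow0$ and then $\lambda\to\infty$. By \eqref{eq:local} and Lemma~\ref{lem:notch}, $\Ex(\cC)$ is eventually positive and $\Ex(\cP)/\Ex(\cC)\to\alpha^{-2+1/(2p)}$. This limit is at least $\alpha^{-3/2}$ if $\alpha<1$, and at most $\alpha^{-3/2}$ if $\alpha>1$.

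The matrices $A(e^{\ii\theta})$ and $A(e^{-\ii\theta})$ have the same eigenvalues, so both extreme gains are attained for $\theta\in[0,\pi]$. By selectivity and continuity, $\alpha$ can therefore be taken arbitrarily close to $\og^{-2}$, and also to $\ug^{-2}$. The cubic bounds follow.

{\bf parts 2a) and 2b)} By part 3), each ordering for covariance shift models implies its gain condition. By Proposition~\ref{prop:sufficient}, the gain condition implies that ordering, as well as the stated comparison for arbitrary hypotheses. The latter includes the covariance shift models as a special case. \QEDB

\medskip\noindent{\it Proof of Theorem~\ref{thm:threshold}, part 1)}:
The sets to which we apply Fubini's theorem are described by first-order formulas over the reals, once $e^{\ii\omega}$ is written in coordinates. They are semialgebraic by the Tarski--Seidenberg theorem \cite{BCR}, and hence measurable.

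{\bf step 1)} For almost all weights, $G_{pc}$ has rank $m$, $T$ has normal rank $m$, and $T$ has $m+2$ columns that are linearly independent over $\mathbb C$ as functions of $z$. These are standard facts on structured systems \cite{Lin,vdW}, and we recall the argument. Each property is the nonvanishing of a minor. For the third, it is a minor of the matrix that stacks $C_\cC G^l\Pi$ for $0\le l<n$. So one choice of weights for each property suffices.

Each of the $m$ disjoint paths contains exactly one node of $\cC$, and the next node on it lies in $\cP$. Give these paths weight one and all other edges weight zero. Then $G_{pc}$ contains an $m\times m$ identity matrix, and $T$ contains an $m\times m$ diagonal matrix of powers of $z^{-1}$.

For the third property, choose a forest of shortest paths to $\cC$. Give its edges weight one, give the self-loops distinct weights, and give all other edges weight zero. The column of an input node $k$ that reaches $\cC$ is then a basis vector times $\prod_i(z-g_{ii})^{-1}$, where $i$ runs over the path of $k$. In a nontrivial combination of such columns, take a participating node $k$ that is farthest from $\cC$. The pole $g_{kk}$ occurs in no other participating column, so the combination is not zero.

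Also, $G_{pp}$ has no eigenvalue on the unit circle for almost all weights, since each ray from the origin in the weight space contains only finitely many exceptions.

{\bf step 2)} Fix weights $G_0$, stable or not, whose transfer matrix $T_0$ has the two properties of $T$ in step 1). The rows of $T_0(z)$, as $z$ varies, span a space of dimension at least $m+2$. Fix $z_3$ with $\operatorname{rank}T_0(z_3)=m$. Adding suitable rows one at a time shows that each of the matrices
\[
\begin{bmatrix}T_0(z_1)\\ \xi_2^\tp T_0(z_2)\end{bmatrix},\qquad
\begin{bmatrix}T_0(z_3)\\ \xi_1^\tp T_0(z_1)\\ \xi_2^\tp T_0(z_2)\end{bmatrix}
\]
has full row rank for some $(z_1,\xi_1,z_2,\xi_2)$. So each has a maximal minor that is a nonzero rational function of these variables. A nonzero polynomial in complex vectors $(u,u')$ remains a nonzero polynomial in $(\operatorname{Re}u,\operatorname{Im}u)$ after the substitution $u'=\overline u$. Substitute $(z_1,\xi_1,z_2,\xi_2)=(z_0,\overline\xi,\overline z_0,\xi)$, and put $\eta=\xi^*T_0(z_0)$. We conclude that, for almost all $(z_0,\xi)\in\mathbb C\times\mathbb C^m$,
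\begin{equation}\label{eq:ranks}
\operatorname{rank}\begin{bmatrix}T_0(z_0)\\ \overline\eta\end{bmatrix}=m+1,\qquad
\operatorname{rank}\begin{bmatrix}T_0(z_3)\\ \eta\\ \overline\eta\end{bmatrix}=m+2 .
\end{equation}

For such a pair, let the columns of $V$ be a basis of $\{u\in\mathbb R^r:\eta u=0\}$. A complex row vector annihilates $V$ exactly when it lies in the span of $\eta$ and $\overline\eta$. By the first equality in \eqref{eq:ranks}, $\eta\ne0$ and the left kernel of $T_0(z_0)V$ is spanned by $\xi^*$. By the second, $T_0(z_3)V$ has rank $m$. Hence there are only finitely many points at which $T_0(z)V$ has rank less than $m$ or $zI-G_0$ is singular. Let $X$ be the set of these points, with $z_0$ and $\overline z_0$ removed.

{\bf step 3)} We use the self-loops to move the unit circle away from $X$. For $a\in\mathbb R$ and $b>0$, the matrix $aI+bG_0$ is a choice of weights on the same graph. Its transfer matrix is $b^{-1}T_0((z-a)/b)$. The map $z\mapsto(z-a)/b$ sends the unit circle to the circle with center $c=-a/b$ that passes through $z_0=(e^{\ii\omega}-a)/b$. The change of variables $(a,b,\omega)\mapsto(c,z_0)$ is a diffeomorphism from $\mathbb R\times(0,\infty)\times(0,\pi)$ onto $\mathbb R\times\{\operatorname{Im}z_0>0\}$.

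Fix $(z_0,\xi)$ satisfying \eqref{eq:ranks}. A point $z'\in X$ lies on the circle with center $c$ through $z_0$ exactly when
\[
|z'|^2-|z_0|^2=2c\,(\operatorname{Re}z'-\operatorname{Re}z_0).
\]
Since $z'\notin\{z_0,\overline z_0\}$, at most one $c$ solves this equation. So for all but finitely many $c$, the matrix $V$ resolves $(\omega,\xi/\|\xi\|)$ for the network $aI+bG_0$. By Fubini's theorem, for almost all $(a,b)$, almost all pairs can be resolved. Then the cutset is selective.

{\bf step 4)} Let $\mathcal B$ be the set of stable weights for which $\cC$ is not selective. By steps 1)--3), the set $\{(G_0,a,b):aI+bG_0\in\mathcal B\}$ has measure zero. Its section at a fixed $(a,b)$ is the image of $\mathcal B$ under an invertible affine map. By Fubini's theorem, $\mathcal B$ has measure zero. \QEDB

\medskip\noindent{\it Proof of Theorem~\ref{thm:threshold}, part 2)}:
Take $m$ disjoint directed paths of any length $d\ge1$, from input nodes $k_1,\ldots,k_m$ to the cutset nodes $c_1,\ldots,c_m$. If $r=m+1$, add one more input node with an edge to $k_1$. Every node has a self-loop. No edge will leave $\cP$, so $T$ depends only on the weights of this upstream network.

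The matrix $T=\operatorname{diag}(t_1,\ldots,t_m)$ is block diagonal, and $t_2,\ldots,t_m$ are scalars. With unit edge weights and zero self-loop weights, each $t_i$ equals $z^{-d-1}$, except that $t_1=z^{-d-1}(1,z^{-1})$ if $r=m+1$. Let $U=[\pi/3,2\pi/3]$. Fix a small closed ball around these weights on which the upstream network is stable and every $\operatorname{Re}(t_i^*t_i)$ is positive definite for $\theta\in U$. The constants below are uniform over this ball and over all $\Sigma\succeq0$ and $\Delta$.

{\bf step 1)} For $u>0$ define
\[
h(\theta,u)=\tr\big[(D(uI+Y)^{-1})^2\big],\qquad
\psi(\theta)=-\partial_uh(\theta,1)=2\tr\big[(I+Y)^{-2}D(I+Y)^{-1}D\big].
\]
Thus $h(\theta,u)$ is the integrand of $\cI_\cP$ in \eqref{eq:fisher} when $A=u^{-1}I$. In an eigenbasis of $Y$, with eigenvalues $y_i\ge0$,
\[
h=\sum_{i,j}\frac{|D_{ij}|^2}{(u+y_i)(u+y_j)} .
\]
Termwise comparison gives
\begin{equation}\label{eq:slopes}
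\psi/8\le-\partial_uh\le\psi\quad(1\le u\le2),\qquad\quad\psi\le-\partial_uh\le8\psi\quad(1/2\le u\le1).
\end{equation}

{\bf step 2)} We show that $\psi$ cannot concentrate near $\pi/2$. The determinant $\det(I+Y)$ is the sum of the principal minors of $Y$ over the index sets $L\subseteq\{1,\ldots,m\}$. If $1\notin L$, the minor is $\prod_{i\in L}|t_i|^2$ times a principal minor of $\Sigma$. If $1\in L$, multilinearity shows that it equals
\[
t_1Q_Lt_1^*\prod_{i\in L\setminus\{1\}}|t_i|^2,
\]
where $Q_L$ is real, symmetric, and depends only on $\Sigma$. The minor is non-negative for every value of $t_1$, so $Q_L\succeq0$. Hence, on $U$, the number $t_1Q_Lt_1^*=\tr[Q_L\operatorname{Re}(t_1^*t_1)]$ lies between two fixed positive multiples of $\tr Q_L$. It follows that $\det(I+Y)$ varies over $U$ by at most a constant factor.

Let $P$ be the characteristic polynomial of the upstream network. Then $|P|^2Y$ and $|P|^2D$ are trigonometric polynomial matrices. By the adjugate formula,
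\[
\psi\cdot\det(I+Y)^3\,|P(e^{\ii\theta})|^{6m-2}
\]
is a non-negative trigonometric polynomial whose degree is bounded in terms of $m$ and $d$. On the finite-dimensional space of trigonometric polynomials of that degree, the maximum norm and the $L^1$ norm over $U$ are equivalent. The factor multiplying $\psi$ varies over $U$ by at most a constant factor. So $\max_U\psi\le M\int_U\psi$ for a constant $M$.

As $\psi$ is even, we can fix $0<\delta<\pi/6$ such that the band $B=\{\theta:\big||\theta|-\pi/2\big|<\delta\}$ and its complement $B^c$ in $[-\pi,\pi]$ satisfy
\begin{equation}\label{eq:band}
\int_B\psi\le\frac1{32}\int_{B^c}\psi .
\end{equation}

{\bf step 3)} Suppose that $A\preceq2I$ on $B$ and $A\preceq I/2$ on $B^c$. Monotonicity in $A$, together with \eqref{eq:slopes} and \eqref{eq:band}, gives
\[
2\pi(\cI_\cC-\cI_\cP)\ge\frac18\int_{B^c}\psi-4\int_B\psi\ge0 .
\]
Since $0\in B^c$, also $A(1)\preceq I$. By Proposition~\ref{prop:criterion}, $\Ex(\cC)\ge\Ex(\cP)$ for every Gaussian model.

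Suppose instead that $A\succeq I/2$ on $B$ and $A\succeq2I$ on $B^c$. Then $A(1)\succeq I$ and
\[
2\pi(\cI_\cP-\cI_\cC)\ge\frac12\int_{B^c}\psi-\int_B\psi\ge0 .
\]
So $\Ex(\cC)\le\Ex(\cP)$ for every Gaussian model.

{\bf step 4)} We realize both cases with a diagonal $A$. All new nodes belong to $\cP$ and have self-loops of nominal weight zero.

For the first case, join each $c_i$ with $i\ge2$ to its own new node with weight $1/2$, so that $A_{ii}=1/4$. Add edges $c_1\to p_1$, $p_1\to p_2$ and $p_2\to p_1$ with weights $\beta$, $\tau$ and $-\tau$, where $0<\tau<1$ and $\beta^2(1+\tau^2)=\frac32(1-\tau^2)^2$. Then
\[
A_{11}(z)=\frac32\,\frac{(1-\tau^2)^2}{|z^2+\tau^2|^2}.
\]
Its maximum is $3/2$, attained at $z=\pm\ii$. For $\tau$ close to one it is less than $1/2$ on $B^c$.

For the second case, use weight $2$ in place of $1/2$ for $i\ge2$, so that $A_{ii}=4$. Add a path $c_1\to p_1\to p_2\to p_3$ with weights $1/2,1,1$, and edges from $p_1$ and $p_3$ to a node $p_4$, each with weight $2\beta$. Then
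\[
A_{11}(z)=\frac34+\beta^2|1+z^2|^2 .
\]
Its minimum is $3/4$. For large $\beta$ it exceeds $2$ on $B^c$.

In both cases $G_{pp}$ is stable, $G$ is block triangular and hence stable, and $G_{pc}$ has rank $m$. We have $\og>1$ in the first case and $\ug<1$ in the second. The bounds on $A$ required in step 3) hold strictly. All these properties persist under small changes of all the weights, including those of the self-loops. \QEDB

\medskip\noindent{\it Proof of Proposition~\ref{prop:line}}:
{\bf part 1)} Here $|T|=1$ on the unit circle. Let $K(\theta)=|e^{\ii\theta}-a|^2/b^2$, whose average is $\overline K=(1+a^2)/b^2$. By \eqref{eq:fisher}, for $t\ge0$,
\[
\cI_\cC(t,1)=\frac1{(1+t)^2},\qquad\cI_\cP(t,1)=\frac1{2\pi}\int_{-\pi}^\pi\frac{d\theta}{(K(\theta)+t)^2}.
\]
If $\overline K\le1$, Jensen's inequality gives $\cI_\cP\ge\cI_\cC$. If $\overline K>1$, then $\cI_\cP-\cI_\cC=2(1-\overline K)t^{-3}+O(t^{-4})$ is negative for large $t$. Apply Proposition~\ref{prop:criterion}.

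{\bf part 2)} Up to a power of $z$, we have $T=(1,z^{-1},\ldots,z^{-(r-1)})$. Let $V$ be the coefficient vector of $(1-2z^{-1}\cos\omega+z^{-2})^p$, padded with zeros. For every $\omega\in(0,\pi)$ and $|\xi|=1$, it resolves $(\omega,\xi)$, and $|TV|^2$ has a zero of order $2p$ at $\omega$. The choice $p=1$ proves selectivity, so Theorem~\ref{thm:main} applies. The claim on ratios follows from Lemma~\ref{lem:notch} and \eqref{eq:local}, and extends to $\omega\in\{0,\pi\}$ by continuity.

{\bf part 3)} Up to a power of $z$, we have $T=(1,z^{-2},z^{-4},\ldots)$. So the functions $h$ and $\psi$ of the previous proof have period $\pi$ in $\theta$. The bounds \eqref{eq:slopes} hold for every $T$. We have $A\le\og^2=1.01$ everywhere, and $A\le1/2$ for $|\theta|\le\pi/2$. Pairing each such $\theta$ with $\theta+\pi$ gives
\[
2\pi(\cI_\cC-\cI_\cP)\ge\Big[\frac18-8\Big(1-\frac1{1.01}\Big)\Big]\int_{-\pi/2}^{\pi/2}\psi\ge0 .
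\]
Since also $A(1)\le1$, Proposition~\ref{prop:criterion} completes the proof. \QEDB

\begin{thebibliography}{99}

\bibitem{ADRP} R.~Anguluri, R.~Dhal, S.~Roy, F.~Pasqualetti, Network invariants for optimal input detection, in: Proc.\ American Control Conference, 2016.

\bibitem{AKRP} R.~Anguluri, V.~Katewa, S.~Roy, F.~Pasqualetti, Network theoretic analysis of maximum a posteriori detectors for optimal input detection, Automatica 141 (2022) 110277. Statements and their numbers are quoted from arXiv:2002.07673.

\bibitem{SR} S.~Sarker, S.~Roy, On the spatial pattern of input-output metrics for a network synchronization process, arXiv:2207.10868, 2022.

\bibitem{Blackwell} D.~Blackwell, Equivalent comparisons of experiments, Ann.\ Math.\ Statist.\ 24 (1953) 265--272.

\bibitem{HT} O.~H.~Hansen, E.~N.~Torgersen, Comparison of linear normal experiments, Ann.\ Statist.\ 2 (1974) 367--373.

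\bibitem{KP} D.~Kazakos, P.~Papantoni-Kazakos, Spectral distance measures between Gaussian processes, IEEE Trans.\ Automat.\ Control 25 (1980) 950--959.

\bibitem{STP} Y.~Sung, L.~Tong, H.~V.~Poor, Neyman--Pearson detection of Gauss--Markov signals in noise: closed-form error exponent and properties, IEEE Trans.\ Inform.\ Theory 52 (2006) 1354--1365.

\bibitem{Chernoff} H.~Chernoff, A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations, Ann.\ Math.\ Statist.\ 23 (1952) 493--507.

\bibitem{vanDijk} M.~van Dijk, On a special class of broadcast channels with confidential messages, IEEE Trans.\ Inform.\ Theory 43 (1997) 712--714.

\bibitem{Gray} R.~M.~Gray, Toeplitz and circulant matrices: a review, Found.\ Trends Commun.\ Inf.\ Theory 2 (2006) 155--239.

\bibitem{BCR} J.~Bochnak, M.~Coste, M.-F.~Roy, Real Algebraic Geometry, Springer, 1998.

\bibitem{Lin} C.-T.~Lin, Structural controllability, IEEE Trans.\ Automat.\ Control 19 (1974) 201--208.

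\bibitem{vdW} J.~W.~van der Woude, A graph-theoretic characterization for the rank of the transfer matrix of a structured system, Math.\ Control Signals Systems 4 (1991) 33--40.

\end{thebibliography}

\end{document}
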